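\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Critical Gain for Finite-Time Tracking in Time-Varying Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how strong a signum coupling must be for a network to track the minimizer of a sum of time-varying (TV) costs exactly in finite time (FT). For the extended zero-gradient-sum protocol of Shi, Wen and Yu, the spectral sufficient condition on the gain is replaced by a necessary and sufficient one. It holds for every connected weighted graph, every dimension and all agent-dependent convexity constants. The critical gain is an explicit maximum over cuts. It never exceeds the earlier bound, and it can be smaller by a factor proportional to the number of agents. The threshold extends to arbitrary switching among connected graphs. It is also attained by an algorithm that uses neither Hessians nor time derivatives of gradients, and by a sampled algorithm whose error is proportional to the sampling period. With larger gains, FT tracking is obtained for nonconvex local costs and a moving constraint set. Resource allocation and two examples complete the paper.
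\end{abstract}
\begin{IEEEkeywords}
Finite-time convergence, time-varying distributed optimization, critical gain, switching networks, discontinuous dynamics.
\end{IEEEkeywords}

\section{Introduction}

In time-varying distributed optimization (TVDO), a group of agents follows the minimizer of a sum of private costs that change while the algorithm runs. Such problems arise in power systems, robotics and learning \cite{Simonetto2020}. Sampled methods generally leave a tracking error, whereas continuous-time algorithms with a discontinuous coupling can remove it. This was shown for distributed average tracking in \cite{Chen2012}, for TV distributed consensus optimization (TVDCO) in \cite{Rahili2017}, and for the TV distributed optimal resource allocation problem (TV-DORAP) in \cite{Wang2020}.

Shi, Wen and Yu \cite{Shi} extended the zero-gradient-sum (ZGS) method \cite{Lu2012} to obtain finite-time (FT) tracking with nonidentical Hessians. Their agents sense only the signs of relative states. Suppose that there are $N$ agents on a fixed graph, that the costs are $\mu$-strongly convex and $L$-smooth, and that the gradients drift at rate at most $\kappa$. Their main result \cite[Theorem~2]{Shi} guarantees FT tracking if the coupling gain satisfies
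\begin{equation}\label{old}
\alpha>\alpha_0:=\kappa\sqrt{NQ/\lambda_2},\qquad Q=L/\mu,
\end{equation}
where $\lambda_2$ is the smallest positive eigenvalue of the Laplacian with squared edge weights.

Related work has strengthened the type of convergence or widened the class of problems. Zhang, Guo and Zhou \cite[Theorem~2]{Zhang2024} obtain predefined-time ZGS tracking for identical Hessians, with a unit-vector coupling whose gain is of order $\kappa NQ$. Fixed-time methods are available for TV-DORAP \cite{Zhou2025} and for ZGS optimization over switching networks \cite{Villeros2024}. Nonconvex local costs are treated with estimators of global quantities, in fixed time in \cite{Gong2024} and asymptotically in \cite{Jiang2024}. Inequality constraints are treated asymptotically by a Hessian-based method in \cite{Sun2020}.

The gain conditions in these works are sufficient ones. To our knowledge, the least gain that guarantees tracking has not been identified, nor has its true dependence on $N$ and $Q$. The question has practical weight, because the gain of the discontinuous term sets the amplitude of chattering. In addition, the protocol of \cite{Shi} needs inverse Hessians and time derivatives of gradients, and \cite{Shi} leaves switching networks, constraints and discretization for future work. This paper makes three contributions.
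\begin{enumerate}
\item We give an explicit number $\alpha^*$ such that, on a fixed graph, the protocol of \cite{Shi} tracks every admissible problem in FT \emph{if and only if} $\alpha>\alpha^*$ (Theorem~\ref{thm-main}). Below $\alpha^*$ the error can grow without bound. For fixed $Q$, the ratio $\alpha_0/\alpha^*$ is of order $\sqrt N$ on paths and stars and of order $N$ on complete graphs. The threshold extends to switching graphs, with no dwell time.
\item The same threshold is attained with gradients alone (Theorem~\ref{thm-first}). A sampled algorithm with period $h$ and one gradient per step has error $O(h)$ above the threshold and can diverge below it (Theorem~\ref{thm-sample}).
\item With larger gains, the gradient-only algorithm tracks in FT when only the sum of the costs is strongly convex and a common TV constraint is imposed (Theorem~\ref{thm-ncvx}). Neighbors still compare only one vector, by signs.
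\end{enumerate}

Two earlier ideas underlie the main proof. The Lyapunov function is the one used for static ZGS algorithms by Lu and Tang \cite{Lu2012}, read as a duality gap. The reduction to cuts uses the coarea formula, with which Ben-Ameur, Bianchi and Jakubowicz \cite{BenAmeur} characterized exact total-variation penalties for static problems; see also \cite{ZhangYou}. The new step is to bound the drift of the gap by exactly the quantity that the cuts control, and to compute the resulting constant.

Section~\ref{sec-pre} fixes notation. Section~\ref{sec-main} states the results, Section~\ref{sec-ex} evaluates them on examples, and Section~\ref{sec-con} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec-pre}
\subsection{Notation and Network Representation}
Let $\V=\{1,\dots,N\}$ with $N\ge2$. The Euclidean norm is $\|\cdot\|$, the coordinate vectors of $\R^n$ are $e_1,\dots,e_n$, and $\bm x=[x_i]_{i\in\V}$. A \emph{cut} is a nonempty proper subset $S\subset\V$, and $\bar S$ is its complement. For scalars, vectors or matrices $w_i$ we write $w_S=\sum_{i\in S}w_i$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Gradients and convex conjugates $f^*$ are taken with respect to the state.

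\begin{lem}\label{lem-cvx}
Let $f$ be $\mu$-strongly convex and $L$-smooth. Then $f^*$ is $\frac1L$-strongly convex and $\frac1\mu$-smooth, and $\nabla f^*=(\nabla f)^{-1}$. For any $x,x'$ there is a symmetric $M$ with $\mu I\preceq M\preceq LI$ and $\nabla f(x)-\nabla f(x')=M(x-x')$.
\end{lem}

The first statement is standard \cite[Propositions 11.3 and 12.60]{RW}. For $f\in C^2$, the matrix $M$ is the mean Hessian on the segment. The general case follows by mollification and compactness.

An undirected graph is identified with its symmetric nonnegative weight matrix $A=[a_{ij}]$. Put
\[
c_A(S)=\sum_{i\in S,\,j\in\bar S}a_{ij},\qquad |\bm x|_A=\sum_{i<j}a_{ij}\|x_i-x_j\|_1 .
\]

\subsection{Solutions and Finite-Time Stability}
All algorithms below use the coupling
\[
\phi_i=\sum_j a_{ij}(t)\,\mathrm{sgn}(x_i-x_j).
\]
Here $\mathrm{sgn}(x_i-x_j)$ stands for a vector $\zeta_{ij}=-\zeta_{ji}$ in the subdifferential of $\|\cdot\|_1$ at $x_i-x_j$. Every such choice satisfies
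\begin{equation}\label{phi}
\phi_\V=0,\quad \sum_i x_i^T\phi_i=|\bm x|_{A(t)},\quad \|\phi_S\|_\infty\le c_{A(t)}(S).
\end{equation}
Similarly, $\mathrm{dir}(v)$ is $v/\|v\|$ for $v\neq0$, and any vector of norm at most one for $v=0$. A \emph{solution} is a locally absolutely continuous curve that satisfies the dynamics almost everywhere (a.e.) for some measurable choice of these values, a repeated term taking the same value throughout. Filippov solutions are included. Our results hold for every solution.

The following fact is obtained by integration.
\begin{lem}\label{lem-ft}
Let $w\ge0$ be continuous on $[t_0,\infty)$. Suppose that on $\{w>0\}$ it is locally absolutely continuous with $\dot w\le-k<0$ a.e. Then $w(t)=0$ for all $t\ge t_0+w(t_0)/k$.
\end{lem}

\section{Problem Statement and Methodology}\label{sec-main}
We first define the critical gain and show that it is the exact threshold for TVDCO. We then turn to first-order algorithms, to nonconvex and constrained problems, and to TV-DORAP. Comparisons with earlier work are made in remarks.

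\subsection{The Critical Gain}
Agent $i$ knows only $f_i$, and the network is to follow
\begin{equation}\label{prob}
x^*(t)=\arg\min_{x\in\R^n}\sum_{i=1}^N f_i(x,t).
\end{equation}
A solution \emph{tracks in FT} if $x_i(t)=x^*(t)$ for all $i$ and all sufficiently large $t$.

\begin{ass}\label{ass-f}
Each $f_i(\cdot,t)$ is $\mu_i$-strongly convex and $L_i$-smooth, where $0<\mu_i\le L_i$.
\end{ass}
\begin{ass}\label{ass-t}
There are $\kappa_i>0$ with $\|\nabla f_i(x,t)-\nabla f_i(x,t')\|\le\kappa_i|t-t'|$ for all $x,t,t'$.
\end{ass}
\begin{ass}\label{ass-G}
The signal $A(t)$ is measurable and takes values in a finite family $\mathcal A$ of connected undirected graphs. Each member of $\mathcal A$ is active on a set of positive measure in every half-line $[t,\infty)$.
\end{ass}

Costs satisfying Assumptions \ref{ass-f} and \ref{ass-t} are called \emph{admissible}. They include the costs of \cite[Theorem~2]{Shi}. The last sentence of Assumption~\ref{ass-G} is used only for necessity. Let $c(S)=\min_{A\in\mathcal A}c_A(S)>0$.

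\begin{definition}\label{def}
For a cut $S$ and a unit vector $e\in\R^n$, let
\begin{multline}\label{Gamma}
\Gamma(S)=\max_{P,R}\big\{\kappa_S\|(P+R)^{-1}Re\|\\
+\kappa_{\bar S}\|(P+R)^{-1}Pe\|\big\},
\end{multline}
where $P$ and $R$ are symmetric, $\mu_SI\preceq P\preceq L_SI$ and $\mu_{\bar S}I\preceq R\preceq L_{\bar S}I$. By orthogonal invariance, $\Gamma(S)$ does not depend on $e$. The \emph{critical gain} is
\begin{equation}\label{crit}
\alpha^*=\max_S\ \Gamma(S)/c(S).
\end{equation}
\end{definition}

One may think of $\Gamma(S)$ as the highest rate at which gradient must be moved across the cut, and of $\alpha c(S)$ as the rate that the coupling can supply. The matrices can be eliminated from \eqref{Gamma}.

\begin{prop}\label{prop}
(i) Let $m_i=(L_i+\mu_i)/2$, let $\epsilon_1=0$ and $\epsilon_n=1$ for $n\ge2$, and put
\[
J(p)=\frac{\big(L_Sp-\mu_{\bar S}(1-p)\big)\big(L_{\bar S}(1-p)-\mu_Sp\big)}{m_Sm_{\bar S}} .
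\]
Then
\begin{equation}\label{oneD}
\Gamma(S)=\max_{p\in[0,1],\ J(p)\ge0}\ \frac{\kappa_Sp+\kappa_{\bar S}(1-p)}{\sqrt{1-\epsilon_nJ(p)}} .
\end{equation}
(ii) Suppose that $(\mu_i,L_i,\kappa_i)=(\mu,L,\kappa)$ for all $i$. With $Q=L/\mu$, $s=\min\{|S|,|\bar S|\}$ and $\bar s=N-s$,
\begin{equation}\label{closed}
\frac{\Gamma(S)}{\kappa}=
\begin{cases}
\dfrac{(Q+1)s\bar s}{Qs+\bar s}, & n=1\text{ or }Qs\le\bar s,\\[3mm]
\dfrac{Q+1}{2\sqrt Q}\sqrt{s\bar s}, & \text{otherwise.}
\end{cases}
\end{equation}
\end{prop}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

The critical gain enters the analysis through an error bound on the ZGS manifold.

\begin{lem}\label{lem-err}
Let the costs be admissible. If $\sum_i\nabla f_i(x_i,t)=0$, then for every $A\in\mathcal A$,
\begin{equation}\label{err}
\sum_i\kappa_i\|x_i-x^*(t)\|\le\alpha^*|\bm x|_A .
\end{equation}
\end{lem}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

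The left side of \eqref{err} also bounds the drift of the duality gap. For $\bm y$ with $y_\V=0$, put $X_i=\nabla f_i^*(y_i,t)$ and
\begin{align*}
W(\bm y,t)&=\sum_i\big[f_i^*(y_i,t)+f_i(x^*(t),t)\big],\\
E(\bm y,t)&=\sum_i\kappa_i\|X_i-x^*(t)\| .
\end{align*}

\begin{lem}\label{lem-gap}
Let the costs be admissible and let $\nu=\min_i\kappa_i\sqrt{2/L_i}$. Then
\begin{equation}\label{sand}
\sum_i\frac{\mu_i}{2}\|X_i-x^*(t)\|^2\le W(\bm y,t)\le\frac{E(\bm y,t)^2}{\nu^2}.
\end{equation}
Moreover, for all $t'\ge0$ and all $\bm y'$ with $y'_\V=0$,
\begin{multline}\label{step}
W(\bm y',t')-W(\bm y,t)\le\sum_iX_i^T(y_i'-y_i)+|t'-t|E(\bm y,t)\\
+\sum_i\mu_i^{-1}\big(\|y_i'-y_i\|+\kappa_i|t'-t|\big)^2 .
\end{multline}
\end{lem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\subsection{Exact Condition for FT Tracking in TVDCO}
With $H_i$ the Hessian of $f_i$ and $\alpha>0$, the protocol of \cite{Shi} is
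\begin{subequations}\label{zgs}
\begin{align}
\dot x_i&=-H_i^{-1}(x_i,t)\big(\varphi_i(z_i)+\partial_t\nabla f_i(x_i,t)+\alpha\phi_i\big),\\
\dot z_i&=-\varphi_i(z_i),\qquad z_i(0)=\nabla f_i(x_i(0),0).\label{zgs-z}
\end{align}
\end{subequations}
Whenever \eqref{zgs} is used, we suppose as in \cite{Shi} that $H_i$ and $\partial_t\nabla f_i$ exist and obey the chain rule along solutions. It suffices that $\nabla f_i$ be $C^1$. The algorithms of the next two subsections do not need this regularity.

\begin{ass}\label{ass-z}
The origin of \eqref{zgs-z} is globally FT stable for every $i$.
\end{ass}

Let $T_1$ be a time from which all $z_i$ vanish, and let $W_1=W([\nabla f_i(x_i(T_1),T_1)]_{i\in\V},T_1)$. Our main result is the following.

\begin{thm}\label{thm-main}
Consider \eqref{zgs} under Assumptions \ref{ass-G} and \ref{ass-z}.
\begin{enumerate}
\item[(i)] If $\alpha>\alpha^*$, then for all admissible costs and all initial states, $x_i(t)=x^*(t)$ for every $i$ and every
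\begin{equation}\label{settle}
t\ge T_1+\frac{2\alpha^*\sqrt{W_1}}{\nu(\alpha-\alpha^*)} .
\end{equation}
\item[(ii)] There are admissible quadratic costs, independent of $\alpha$, for which no solution tracks in FT when $\alpha<\alpha^*$.
\item[(iii)] If the graph is fixed, there is $C_0>0$ such that, for the costs in (ii) and every $\alpha$, every solution satisfies
\begin{equation}\label{lower}
\max_i\|x_i(t)-x^*(t)\|\ge C_0\big(\alpha^*+(\alpha^*-\alpha)t\big)
\end{equation}
for all $t\ge T_1$.
\end{enumerate}
In particular, on a fixed graph, \eqref{zgs} tracks every admissible problem in FT if and only if $\alpha>\alpha^*$.
\end{thm}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

For $\alpha>\alpha^*$, \eqref{lower} shows that the settling time can be at least $\alpha^*/(\alpha-\alpha^*)$. Thus \eqref{settle} has the correct order as $\alpha\downarrow\alpha^*$. For switching graphs we make no claim at the single value $\alpha=\alpha^*$.

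\begin{remark}\label{rem-comp}
Theorem~\ref{thm-main} contains \cite[Theorem~2]{Shi}. Passing to the common constants $\mu=\min\mu_i$, $L=\max L_i$ and $\kappa=\max\kappa_i$ can only increase $\Gamma$. Since $Qs+\bar s\ge2\sqrt{Qs\bar s}$, the second expression in \eqref{closed} is always an upper bound. On a fixed graph, the Rayleigh quotient of the centered indicator of $S$ gives
\[
\lambda_2\,s\bar s/N\le\sum_{i\in S,\,j\in\bar S}a_{ij}^2\le c(S)^2 .
\]
Hence $\alpha^*\le\frac{Q+1}{2Q}\alpha_0$, which is strictly less than $\alpha_0$ whenever $Q>1$. For unit weights, the middle sum equals $c(S)$, and \eqref{closed} is at most $(Q+1)s\bar s/N$. Therefore
\[
\alpha^*\le\kappa(Q+1)/\lambda_2 .
\]
This bound needs no search over cuts. On bounded-degree expanders it is independent of $N$, whereas $\alpha_0$ grows like $\sqrt N$. Formula \eqref{closed} also settles the role of conditioning. As $Q\to\infty$, the critical gain stays bounded if $n=1$ and grows like $\sqrt Q$ if $n\ge2$.
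\end{remark}

\begin{remark}
The proof of (ii) uses only that, during exact tracking, each edge moves gradient between its endpoints at a rate of at most $\alpha a_{ij}$ per coordinate. The threshold therefore cannot be lowered by any other rule for choosing $\zeta_{ij}\in[-1,1]^n$, even a centralized one. Nor can it be lowered by adding couplings that vanish at consensus, such as the power terms of \cite{Zhang2024}. Such terms do make the settling time uniform, as the next result shows. Unlike \cite[Theorem~2]{Zhang2024}, it allows nonidentical Hessians.
\end{remark}

\begin{corollary}\label{cor-fix}
In Theorem~\ref{thm-main}(i), suppose that $T_1$ can be chosen independently of the initial state. From time $T_1$ on, add $\eta\sum_ja_{ij}(t)\|x_i-x_j\|_1^2\,\zeta_{ij}$ to $\alpha\phi_i$, where $\eta>0$. Then tracking is exact for $t\ge T_1+C/\sqrt\eta$, with $C$ independent of $\eta$ and of the initial state.
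\end{corollary}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\subsection{First-Order and Sampled Algorithms}
To dispense with $H_i$ and $\partial_t\nabla f_i$, each agent integrates the coupling and steers its gradient toward the result:
\begin{subequations}\label{first}
\begin{align}
\dot x_i&=-\beta\,\mathrm{dir}\big(\nabla f_i(x_i,t)-y_i\big)-\gamma\phi_i,\\
\dot y_i&=-\alpha\phi_i,\qquad y_i(0)=0 .
\end{align}
\end{subequations}
This combines a normalized gradient flow \cite{Cortes2006} with the proportional-integral structure of \cite{Kia2015}. Signed gradient flows have also been used to dominate time variation in constraint-coupled problems \cite{Tan2024}. The right side of \eqref{first} is bounded and measurable, so solutions exist for all time. Put $\bar\phi=\sqrt n\max_{A\in\mathcal A,\,i}\sum_ja_{ij}$, so that $\|\phi_i\|\le\bar\phi$.

\begin{thm}\label{thm-first}
Let Assumption \ref{ass-G} hold, and let $\gamma=0$ and $\beta>\max_i(\kappa_i+\alpha\bar\phi)/\mu_i$. Then all conclusions of Theorem~\ref{thm-main} hold for \eqref{first}, with
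\[
T_1=\max_i\frac{\|\nabla f_i(x_i(0),0)\|}{\beta\mu_i-\kappa_i-\alpha\bar\phi}.
\]
\end{thm}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

For a sampling period $h>0$, let $t_k=kh$, and let $\phi_i^k$ be the coupling computed from $\bm x^k$ and $A(t_k)$. Consider
\begin{subequations}\label{sample}
\begin{align}
x_i^{k+1}&=x_i^k-L_i^{-1}\big(\nabla f_i(x_i^k,t_k)-y_i^k\big),\\
y_i^{k+1}&=y_i^k-h\alpha\phi_i^k,\qquad y_i^0=0 .
\end{align}
\end{subequations}

\begin{thm}\label{thm-sample}
Let Assumptions \ref{ass-f}--\ref{ass-G} hold and $\alpha>\alpha^*$. There is $C$, depending only on $\alpha$, $n$, $\mathcal A$ and the constants $\mu_i,L_i,\kappa_i$, such that for every $h>0$ and every initial state,
\[
\max_i\|x_i^k-x^*(t_k)\|\le Ch
\]
for all sufficiently large $k$. If instead $\alpha<\alpha^*$ and the graph is fixed, the error tends to infinity for the costs of Theorem~\ref{thm-main}(ii).
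\end{thm}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

\begin{remark}
The order $h$ is optimal among deterministic methods that compute $\bm x^k$ from the costs up to time $t_{k-1}$. Take $f_i=\frac{\mu_i}2\|x\|^2+\kappa_iw(t)e_1^Tx$, where $w$ has slope $\pm1$ on each sampling interval. The two possible values of $x^*(t_k)$ are $2h\kappa_\V/\mu_\V$ apart. At every step, one of them gives an error of at least $h\kappa_\V/\mu_\V$.
\end{remark}

\subsection{Nonconvex Local Costs and TV Constraints}
Taking $\gamma>0$ removes the need for local convexity. In this subsection $x^*(t)$ minimizes $\sum_if_i(\cdot,t)$ over a nonempty closed convex set $\Omega(t)$ known to all agents. Let $\Pi_t$ be the projection onto $\Omega(t)$.

\begin{ass}\label{ass-n}
Each $f_i(\cdot,t)$ is $L$-smooth but possibly nonconvex, the average $\bar f=\frac1N\sum_if_i$ is $\mu$-strongly convex, and Assumption~\ref{ass-t} holds with $\kappa_i=\kappa$. There is $\omega\ge0$ with $\|\Pi_t\xi-\Pi_{t'}\xi\|\le\omega|t-t'|$ for all $\xi,t,t'$.
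\end{ass}

The condition on $\Pi_t$ covers fixed sets, sets translated at bounded speed, and boxes with Lipschitz bounds. Following Robinson's normal map \cite{Robinson1992}, define
\[
G_i(\xi,t)=\nabla f_i(\Pi_t\xi,t)+L(\xi-\Pi_t\xi).
\]
With $\phi_i$ now computed from $\bm\xi$, the agents run
\begin{subequations}\label{proj}
\begin{align}
\dot\xi_i&=-\beta\,\mathrm{dir}\big(G_i(\xi_i,t)-y_i\big)-\gamma\phi_i,\label{proj-a}\\
\dot y_i&=-\alpha\phi_i,\quad y_i(0)=0,\qquad x_i=\Pi_t\xi_i .
\end{align}
\end{subequations}
The outputs $x_i$ are always feasible. When $\Omega(t)=\R^n$, \eqref{proj} is the same as \eqref{first}.

\begin{thm}\label{thm-ncvx}
Let Assumptions \ref{ass-G} and \ref{ass-n} hold, and put $\chi=\max_S\frac{2|S||\bar S|}{Nc(S)}$. If
\[
\beta>\frac{2\sqrt N(\kappa+2L\omega)}{\mu},\qquad\gamma>\chi\beta,\qquad\alpha\ge\frac{4L^2\gamma}{\mu},
\]
then every solution of \eqref{proj} tracks in FT.
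\end{thm}
\begin{IEEEproof}See Appendix G.\end{IEEEproof}

\begin{remark}
In contrast to \cite{Gong2024,Jiang2024}, no estimator of a global gradient or Hessian is exchanged. In contrast to \cite{Jiang2024,Sun2020}, no second derivative is used and tracking is exact after a finite time. On the other hand, \cite{Sun2020} allows private constraints and \cite{Jiang2024} allows a drift that grows with the state, and neither is covered here. The gains in Theorem~\ref{thm-ncvx} are not claimed to be minimal.
\end{remark}

\subsection{FT Tracking for TV-DORAP}
Consider
\begin{equation}\label{dorap}
\min\sum_if_i(x_i,t)\quad\text{s.t.}\quad\sum_ix_i=\sum_id_i(t),
\end{equation}
where $d_i$ is $\delta_i$-Lipschitz with $\delta_i>0$. The costs are admissible, except that $\kappa_i=0$ is now allowed. As in \cite{Shi}, we pass to the dual costs $\tilde f_i(\lambda,t)=f_i^*(\lambda,t)-\lambda^Td_i(t)$. By Lemma~\ref{lem-cvx} and \eqref{lip} below, they are admissible with constants $(1/L_i,\,1/\mu_i,\,\kappa_i/\mu_i+\delta_i)$. Let $\tilde\alpha^*$ be the critical gain for these constants.

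\begin{corollary}\label{cor-ra}
Apply the algorithm of Theorem \ref{thm-main} or \ref{thm-first} to the costs $\tilde f_i$, under the hypotheses of that theorem, with states $\lambda_i$. Put $x_i=\nabla f_i^*(\lambda_i,t)$. If $\alpha>\tilde\alpha^*$, then $\bm x$ tracks the solution of \eqref{dorap} in FT. For static costs ($\kappa_i=0$) and a fixed graph, this condition is also necessary for tracking all such problems.
\end{corollary}
\begin{IEEEproof}See Appendix H.\end{IEEEproof}

By Remark~\ref{rem-comp}, this improves the gain $(\kappa/\mu+\delta)\sqrt{NQ/\lambda_2}$ of \cite[Corollary~1]{Shi}, where $\delta=\max_i\delta_i$.

\section{Numerical Examples}\label{sec-ex}
Both examples are evaluations of the formulas above and involve no simulation. We take unit weights, $\kappa_i=1$, $\mu_i=1$ and $L_i=Q$.

The first example compares $\alpha^*$ with $\alpha_0$ for $n\ge2$, even $N$ and $Q\le N-1$. On a path, the middle cut has $c(S)=1$ and maximizes $\Gamma(S)$. On a star, $c(S)\ge s$, with equality for sets of $s$ leaves. On a complete graph, $c(S)=s\bar s$. By \eqref{closed}, $\Gamma(S)/(s\bar s)$ is nonincreasing in $s$, so $s=1$ is critical for these last two graphs. Table~\ref{tab} gives the results. With 100 agents and $Q=4$, condition \eqref{old} asks for about 4 to 41 times the necessary gain.

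\begin{table}[t]
\centering
\caption{Critical gain and the bound \eqref{old}. The last two columns are for $N=100$ and $Q=4$.}\label{tab}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcccc}
\hline
Graph&$\alpha^*$&$\alpha_0$&$\alpha^*$&$\alpha_0$\\\hline
Path&$\frac{(Q+1)N}{4\sqrt Q}$&$\frac{\sqrt{NQ}}{2\sin(\pi/(2N))}$&62.5&637\\
Star&$\frac{(Q+1)(N-1)}{Q+N-1}$&$\sqrt{NQ}$&4.81&20\\
Complete&$\frac{Q+1}{Q+N-1}$&$\sqrt Q$&0.0485&2\\\hline
\end{tabular}
\end{table}

The second example shows the effect of dimension. For two agents and $Q=4$, \eqref{closed} gives $\alpha^*=1$ on the line and $\alpha^*=5/4$ in the plane. The planar value is attained by $f_i=\frac12x^TH_ix+(t+1)g_i^Tx$ with
\[
H_{1,2}=\frac15\begin{bmatrix}17&\pm6\\ \pm6&8\end{bmatrix},\qquad g_{1,2}=\frac15\begin{bmatrix}\pm4\\-3\end{bmatrix}.
\]
Both Hessians have eigenvalues 1 and 4. One finds $x^*(t)=\frac38(t+1)e_2$ and $\nabla f_1(x^*(t),t)=\frac54(t+1)e_1$. The edge must therefore carry gradient at rate $5/4$, although each gradient drifts at rate 1. The excess is caused by the misaligned eigenvectors of the two Hessians.

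\section{Conclusion}\label{sec-con}
The gain needed for FT tracking by the signum ZGS protocol has been determined exactly, as a function of the graph, the dimension and the local constants. The threshold persists under switching, under sampling, and when all second-order information is removed. With larger gains, a first-order algorithm also handles nonconvex local costs and a common moving constraint. Exact thresholds for directed graphs and for private constraints are left open.

\appendices
\section*{Appendix}

\subsection{Proof of Proposition \ref{prop}}
(i) The vectors $u=(P+R)^{-1}Re$ and $v=(P+R)^{-1}Pe$ form the unique solution of
\begin{equation}\label{uv}
u+v=e,\qquad Pu=Rv .
\end{equation}
If $n=1$, then $\|u\|=p$ and $\|v\|=1-p$ with $p=R/(P+R)$. This number ranges over $[\frac{\mu_{\bar S}}{L_S+\mu_{\bar S}},\frac{L_{\bar S}}{\mu_S+L_{\bar S}}]=\{J\ge0\}$, which gives \eqref{oneD}.

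Let $n\ge2$ and $r_i=(L_i-\mu_i)/2$. The allowed matrices $P$ are $m_SI+r_SU$ with $U$ symmetric and $\|U\|\le1$. For fixed $u$, the vectors $Pu$ fill the ball with center $m_Su$ and radius $r_S\|u\|$, as one sees by taking multiples of reflections for $U$. The analogous statement holds for $Rv$. Thus a pair with $u+v=e$ satisfies \eqref{uv} for some allowed $P,R$ if and only if the two balls meet, that is,
\[
\|m_Su-m_{\bar S}v\|\le r_S\|u\|+r_{\bar S}\|v\| .
\]
Put $a=\|u\|$, $b=\|v\|$ and $p=a/(a+b)$. Square the inequality and use $2u^Tv=1-a^2-b^2$, $m_S^2-r_S^2=\mu_SL_S$ and $2(m_Sm_{\bar S}+r_Sr_{\bar S})=L_SL_{\bar S}+\mu_S\mu_{\bar S}$. It becomes
\begin{equation}\label{ell}
(a+b)^2\big(1-J(p)\big)\le1 .
\end{equation}
Since $a+b\ge1$, this forces $J(p)\ge0$. Expanding $J$ and using $L_SL_{\bar S}+\mu_S\mu_{\bar S}\le4m_Sm_{\bar S}$ gives $J(p)<4p(1-p)$, so $1-J(p)>(2p-1)^2$. Hence \eqref{ell} bounds $\kappa_Sa+\kappa_{\bar S}b$ by the right side of \eqref{oneD}.

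Conversely, given $p$ with $J(p)\ge0$, choose $a+b=(1-J(p))^{-1/2}$. Then $|a-b|<1\le a+b$. As $n\ge2$, there are vectors $u,v$ of lengths $a,b$ with sum $e$. They satisfy \eqref{ell} and attain the ratio in \eqref{oneD}.

(ii) Since $\Gamma(S)=\Gamma(\bar S)$, assume $|S|=s$. Put $\rho=\frac{Q-1}{Q+1}$, and write $p=a/(a+b)$ with $a=\frac{1+\tau}{2s}$, $b=\frac{1-\tau}{2\bar s}$ and $|\tau|\le1$. Then
\[
a+b=\frac{N+(\bar s-s)\tau}{2s\bar s},\qquad(a+b)^2J(p)=\frac{\rho^2-\tau^2}{s\bar s}.
\]
So $\Gamma(S)$ is the maximum of $2\kappa s\bar s/\sqrt{D(\tau)}$ over $|\tau|\le\rho$, where
\[
D(\tau)=\big(N+(\bar s-s)\tau\big)^2-4\epsilon_ns\bar s(\rho^2-\tau^2).
\]
For $n=1$ the minimum of $D$ is at $\tau=-\rho$, where $\sqrt D=2(Qs+\bar s)/(Q+1)$. For $n\ge2$,
\[
D(\tau)=(N\tau+\bar s-s)^2+4s\bar s(1-\rho^2).
\]
The minimum is again at $-\rho$ if $N\rho\le\bar s-s$, which is equivalent to $Qs\le\bar s$. Otherwise it equals $4s\bar s(1-\rho^2)=16Qs\bar s/(Q+1)^2$. This proves \eqref{closed}.

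\subsection{Proof of Lemma \ref{lem-err}}
Fix $t$ and omit it. By Lemma~\ref{lem-cvx}, $\nabla f_i(x_i)-\nabla f_i(x^*)=M_i(x_i-x^*)$ with $M_i$ symmetric and $\mu_iI\preceq M_i\preceq L_iI$. The left sides sum to zero, so $x^*=M_\V^{-1}\sum_jM_jx_j$. Keep these matrices fixed and define on $\R^{Nn}$ the seminorm
\[
\psi(\bm\xi)=\sum_i\kappa_i\Big\|\xi_i-M_\V^{-1}\sum_jM_j\xi_j\Big\| .
\]
It vanishes on consensus vectors, and $\psi(\bm x)$ is the left side of \eqref{err}. If $\bm1_S$ is the indicator of a cut, then
\begin{align*}
\psi(\bm1_S\otimes e_l)&=\kappa_S\|M_\V^{-1}M_{\bar S}e_l\|+\kappa_{\bar S}\|M_\V^{-1}M_Se_l\|\\
&\le\Gamma(S)\le\alpha^*c_A(S).
\end{align*}
For $\theta$ strictly between $\min_ie_l^Tx_i$ and $\max_ie_l^Tx_i$, the set $S_{l,\theta}=\{i:e_l^Tx_i>\theta\}$ is a cut. With integrals taken over these ranges, $\bm x$ equals a consensus vector plus $\sum_l\int\bm1_{S_{l,\theta}}\otimes e_l\,d\theta$. Therefore
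\[
\psi(\bm x)\le\alpha^*\sum_l\int c_A(S_{l,\theta})\,d\theta=\alpha^*|\bm x|_A .
\]
The last equality holds because $S_{l,\theta}$ separates $i$ from $j$ for a set of $\theta$ of length $|e_l^T(x_i-x_j)|$.

\subsection{Proof of Lemma \ref{lem-gap}}
Since $y_\V=0$ and $f_i^*(y_i,t)=y_i^TX_i-f_i(X_i,t)$,
\[
W=\sum_i\big[f_i(x^*,t)-f_i(X_i,t)-y_i^T(x^*-X_i)\big].
\]
As $y_i=\nabla f_i(X_i,t)$, the $i$th term lies between $\frac{\mu_i}2\|X_i-x^*\|^2$ and $\frac{L_i}2\|X_i-x^*\|^2$. This gives \eqref{sand}.

Put $X_i'=\nabla f_i^*(y_i',t')$. Strong convexity and Assumption~\ref{ass-t} give
\begin{equation}\label{lip}
\mu_i\|X_i'-X_i\|\le\|y_i'-y_i\|+\kappa_i|t'-t| .
\end{equation}
The function $\Delta_i=f_i(\cdot,t')-f_i(\cdot,t)$ is $\kappa_i|t'-t|$-Lipschitz. The definitions of the conjugate and of the minimizer imply
\begin{gather*}
f_i^*(y_i',t')-f_i^*(y_i',t)\le-\Delta_i(X_i'),\\
\sum_i\big[f_i(x^*(t'),t')-f_i(x^*(t),t)\big]\le\sum_i\Delta_i(x^*(t)).
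\end{gather*}
Adding these, we get
\[
W(\bm y',t')-W(\bm y',t)\le|t'-t|\sum_i\kappa_i\|X_i'-x^*(t)\| .
\]
By smoothness of $f_i^*$,
\[
W(\bm y',t)-W(\bm y,t)\le\sum_i\Big[X_i^T(y_i'-y_i)+\frac{\|y_i'-y_i\|^2}{2\mu_i}\Big].
\]
The sum of the last two inequalities, together with \eqref{lip} and the triangle inequality, yields \eqref{step}.

\subsection{Proofs of Theorem \ref{thm-main} and Corollary \ref{cor-fix}}
Put $y_i=\nabla f_i(x_i,t)-z_i$. By the chain rule and \eqref{zgs},
\begin{equation}\label{core}
\begin{gathered}
y_i(0)=0,\qquad\dot y_i=-\alpha\phi_i\ \text{ a.e.},\\
y_i=\nabla f_i(x_i,t)\ \text{ for }t\ge T_1 .
\end{gathered}
\end{equation}
No other property of the protocol will be used. By \eqref{phi}, $y_\V\equiv0$.

(i) For $t\ge T_1$ we have $X_i=x_i$. The curve $\bm y(t)$ is Lipschitz, so \eqref{step}, applied in both time directions, shows that $W(\bm y(t),t)$ is locally Lipschitz. Divide \eqref{step} by $t'-t$ and let $t'\downarrow t$. Using \eqref{phi}, \eqref{err} and \eqref{sand} in turn, we obtain a.e.
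\begin{equation}\label{dW}
\dot W\le-\alpha|\bm x|_{A(t)}+E\le-\Big(\frac{\alpha}{\alpha^*}-1\Big)E\le-\sigma\sqrt W,
\end{equation}
where $\sigma=\nu(\alpha-\alpha^*)/\alpha^*$. Lemma~\ref{lem-ft}, applied to $\sqrt W$, gives $W=0$ for $t\ge T_1+2\sqrt{W_1}/\sigma$. Then $x_i=x^*$ by \eqref{sand}.

(ii) Choose $S$ attaining \eqref{crit}, and $P,R$ attaining \eqref{Gamma} for $e=e_1$. Let $u,v$ solve \eqref{uv}; both are nonzero. With $m_i,r_i$ as in Appendix~A, write $P=m_SI+r_SU$ and $R=m_{\bar S}I+r_{\bar S}U'$, where $U,U'$ are symmetric of norm at most one. Define
\begin{equation}\label{hard}
f_i(x,t)=\tfrac12x^TH_ix+(t+1)g_i^Tx,
\end{equation}
where
\[
(H_i,g_i)=\begin{cases}(m_iI+r_iU,\ \kappa_iu/\|u\|),&i\in S,\\ (m_iI+r_iU',\ -\kappa_iv/\|v\|),&i\in\bar S .\end{cases}
\]
These costs are admissible, with $H_S=P$ and $H_{\bar S}=R$. Let $y_i^*=\nabla f_i(x^*(t),t)$. Since $y^*_{\bar S}=-y^*_S$, \eqref{uv} gives
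\begin{align}
e_1^Ty_S^*&=u^Ty_S^*-v^Ty_{\bar S}^*\nonumber\\
&=(Pu-Rv)^Tx^*+(t+1)(u^Tg_S-v^Tg_{\bar S})\nonumber\\
&=(t+1)\Gamma(S).\label{demand}
\end{align}
If a solution tracks in FT, then $\bm y=\bm y^*$ on a half-line. There, by \eqref{core} and \eqref{phi},
\[
\Gamma(S)=e_1^T\dot y_S\le\alpha c_{A(t)}(S)\quad\text{a.e.}
\]
By Assumption~\ref{ass-G}, $c_{A(t)}(S)=c(S)$ on a subset of positive measure. Hence $\alpha\ge\alpha^*$.

(iii) On a fixed graph, \eqref{core} and \eqref{phi} give $e_1^Ty_S(t)\le\alpha c(S)t$. For $t\ge T_1$, \eqref{demand} then yields
\begin{align*}
L_S\max_i\|x_i-x^*\|&\ge e_1^T(y_S^*-y_S)\\
&\ge c(S)\big(\alpha^*(t+1)-\alpha t\big).
\end{align*}
This is \eqref{lower} with $C_0=c(S)/L_S$.

For Corollary~\ref{cor-fix}, the added term is antisymmetric across edges, so $y_\V\equiv0$ still holds. Let $\bar a=\max_{A\in\mathcal A}\sum_{i<j}a_{ij}$. By Jensen's inequality, \eqref{err} and \eqref{sand}, the term lowers the bound \eqref{dW} by
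\[
\eta\sum_{i<j}a_{ij}\|x_i-x_j\|_1^3\ge\frac{\eta|\bm x|_{A(t)}^3}{\bar a^2}\ge\frac{\eta\nu^3W^{3/2}}{\bar a^2(\alpha^*)^3}.
\]
Thus $W$ is nonincreasing, which excludes finite escape. Where $w=\sqrt W$ is positive, it satisfies $\dot w\le-k_1-\eta k_2w^2$ with $k_1=\sigma/2$ and $k_2=\nu^3/(2\bar a^2(\alpha^*)^3)$. Lemma~\ref{lem-ft}, applied to $\arctan(w\sqrt{\eta k_2/k_1})$, gives the claim with $C=\pi/(2\sqrt{k_1k_2})$.

\subsection{Proof of Theorem \ref{thm-first}}
We use the following substitute for the chain rule. Let $G(x,t)$ be Lipschitz in $x$ and $\kappa$-Lipschitz in $t$, both uniformly, and let $x(t)$ be Lipschitz. Consider a time at which $x(t)$ and $G(x(t),t)$ are differentiable. Splitting the difference quotient gives
\begin{equation}\label{chain}
\tfrac{d}{dt}G(x(t),t)=w+g,\qquad\|g\|\le\kappa,
\end{equation}
where $w$ is any limit point of the bounded quotients $[G(x(t+\tau),t)-G(x(t),t)]/\tau$ as $\tau\downarrow0$. If $G$ is $\mu$-strongly monotone in $x$, then $w^T\dot x\ge\mu\|\dot x\|^2$.

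Put $z_i=\nabla f_i(x_i,t)-y_i$. Where $z_i\neq0$, we have $\dot x_i=-\beta z_i/\|z_i\|$, and \eqref{chain} gives a.e.
\[
\frac{d}{dt}\|z_i\|=\frac{z_i^T(w_i+g_i+\alpha\phi_i)}{\|z_i\|}\le-\beta\mu_i+\kappa_i+\alpha\bar\phi .
\]
By Lemma~\ref{lem-ft}, $z_i=0$ for $t\ge T_1$. Thus \eqref{core} holds, and Appendix~D applies.

\subsection{Proof of Theorem \ref{thm-sample}}
Below, $C_1,C_2,C_3$ are positive constants depending only on the data listed in the theorem. Put $\hat x_i^k=\nabla f_i^*(y_i^k,t_k)$. By Lemma~\ref{lem-cvx}, $x_i^{k+1}-\hat x_i^k=(I-M/L_i)(x_i^k-\hat x_i^k)$ for some $\mu_iI\preceq M\preceq L_iI$. Together with \eqref{lip}, this gives
\[
\|x_i^{k+1}-\hat x_i^{k+1}\|\le\Big(1-\frac{\mu_i}{L_i}\Big)\|x_i^k-\hat x_i^k\|+h\frac{\kappa_i+\alpha\bar\phi}{\mu_i}.
\]
Hence, whatever $\alpha$ is, $\|x_i^k-\hat x_i^k\|\le C_1h$ for all large $k$. For such $k$, \eqref{phi} implies
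\[
\sum_i(\hat x_i^k)^T\phi_i^k\ge|\hat{\bm x}^k|_{A(t_k)}-C_2h .
\]

Let $\alpha>\alpha^*$ and $W^k=W(\bm y^k,t_k)$. As $y^k_\V=0$, Lemma~\ref{lem-err} applies to $\hat{\bm x}^k$. Arguing as in \eqref{dW}, we obtain from \eqref{step} that
\[
W^{k+1}\le W^k-h\sigma\sqrt{W^k}+C_3h^2 .
\]
If $\sqrt{W^k}\ge2C_3h/\sigma$, then $W^{k+1}\le W^k-C_3h^2$. Otherwise $W^{k+1}\le(4C_3^2/\sigma^2+C_3)h^2$. So the latter bound is reached after finitely many steps and holds from then on. By \eqref{sand}, $\hat x_i^k-x^*(t_k)=O(h)$, and the same follows for $x_i^k$.

Now let $\alpha<\alpha^*$, with a fixed graph and the costs \eqref{hard}. Then $e_1^Ty_S^k\le\alpha c(S)t_k$, so the proof of \eqref{lower} applies to $\hat{\bm x}^k$. Since $\bm x^k-\hat{\bm x}^k$ is bounded, the error tends to infinity.

\subsection{Proof of Theorem \ref{thm-ncvx}}
\emph{The maps $G_i$.} Both $\Pi_t$ and $\mathrm{id}-\Pi_t$ are nonexpansive. Hence $G_i$ is $2L$-Lipschitz in $\xi$, and it is $\kappa'$-Lipschitz in $t$ with $\kappa'=\kappa+2L\omega$. The average of these maps is
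\[
\bar G=L\,\mathrm{id}-(L\,\mathrm{id}-\nabla\bar f)\circ\Pi_t .
\]
By Lemma~\ref{lem-cvx}, the subtracted map is $(L-\mu)$-Lipschitz, so $\bar G$ is $\mu$-strongly monotone. If $\bar G(\xi,t)=0$, then $-\nabla\bar f(\Pi_t\xi,t)=L(\xi-\Pi_t\xi)$ is normal to $\Omega(t)$ at $\Pi_t\xi$. In that case $\Pi_t\xi=x^*(t)$.

\emph{Consensus.} Let $\bar\xi$ be the mean of the $\xi_i$. At any fixed time, apply Lemma~\ref{lem-err} to the identical costs $\frac12\|x-\bar\xi\|^2$, with all constants equal to one. By \eqref{closed}, this gives $\sum_i\|\xi_i-\bar\xi\|\le\chi|\bm\xi|_{A(t)}$. For $Z=(\sum_i\|\xi_i-\bar\xi\|^2)^{1/2}$, it follows that
\[
Z\dot Z\le\beta\sum_i\|\xi_i-\bar\xi\|-\gamma|\bm\xi|_{A(t)}\le-\Big(\frac\gamma\chi-\beta\Big)Z .
\]
By Lemma~\ref{lem-ft}, all $\xi_i$ equal a common $\xi$ from some time on. We restrict attention to such times.

\emph{Optimality.} Put $z_i=G_i(\xi,t)-y_i$. Let $q_i$ be the value of $\mathrm{dir}(z_i)$ in \eqref{proj-a}, and let $\bar q$ be the mean of the $q_i$. Averaging \eqref{proj-a} gives $\dot\xi=-\beta\bar q$, and therefore $\gamma\phi_i=-\beta(q_i-\bar q)$ a.e. Apply \eqref{chain} to all $G_i$ along a common sequence $\tau\downarrow0$. Then
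\[
\dot z_i=w_i+g_i-\frac{\alpha\beta}{\gamma}(q_i-\bar q),
\]
where $\|g_i\|\le\kappa'$, $\|w_i\|\le2L\beta\|\bar q\|$ and $\bar q^Tw_\V\le-N\mu\beta\|\bar q\|^2$.

Let $V=\sum_i\|z_i\|$. Since $\dot z_i=0$ a.e. on $\{z_i=0\}$, we have $\dot V=\sum_iq_i^T\dot z_i$ a.e. Put $a=\sqrt N\|\bar q\|$ and $b=(\sum_i\|q_i-\bar q\|^2)^{1/2}$, so that $a^2+b^2=\|\bm q\|^2$. Writing $q_i=\bar q+(q_i-\bar q)$, we obtain
\begin{align*}
\dot V&\le\kappa'\sqrt N\|\bm q\|-\beta\Big(\mu a^2-2Lab+\frac\alpha\gamma b^2\Big)\\
&\le\kappa'\sqrt N\|\bm q\|-\frac{\beta\mu}2\|\bm q\|^2 .
\end{align*}
The second line uses $2Lab\le\frac\mu2a^2+\frac{2L^2}\mu b^2$, $\alpha/\gamma\ge4L^2/\mu$ and $L\ge\mu$. If $V>0$, some $q_i$ is a unit vector. Then $\|\bm q\|\ge1$, and so $\dot V\le-(\beta\mu/2-\kappa'\sqrt N)<0$. By Lemma~\ref{lem-ft}, $V=0$ after a finite time. From then on $N\bar G(\xi,t)=y_\V=0$, and hence $x_i=x^*(t)$.

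\subsection{Proof of Corollary \ref{cor-ra}}
Let $\lambda^*(t)$ minimize $\sum_i\tilde f_i(\cdot,t)$. The points $x_i^*=\nabla f_i^*(\lambda^*,t)$ satisfy $\sum_ix_i^*=\sum_id_i$ and $\nabla f_i(x_i^*,t)=\lambda^*$, so they form the unique solution of \eqref{dorap}. As $\nabla f_i^*$ is injective, $x_i=x_i^*$ if and only if $\lambda_i=\lambda^*$. Sufficiency now follows from Theorems \ref{thm-main} and \ref{thm-first}.

For necessity, construct \eqref{hard} with the constants $(1/L_i,1/\mu_i,\delta_i)$. The resulting functions are the dual costs of the static costs $\frac12x^TH_i^{-1}x$ with demands $d_i(t)=-(t+1)g_i$. These costs and demands satisfy the hypotheses, and \eqref{lower} excludes FT tracking for $\alpha\le\tilde\alpha^*$.

\begin{thebibliography}{99}
\bibitem{Simonetto2020} A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, ``Time-varying convex optimization: Time-structured algorithms and applications,'' \emph{Proc. IEEE}, vol. 108, no. 11, pp. 2032--2048, 2020.
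\bibitem{Chen2012} F. Chen, Y. Cao, and W. Ren, ``Distributed average tracking of multiple time-varying reference signals with bounded derivatives,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 12, pp. 3169--3174, 2012.
\bibitem{Rahili2017} S. Rahili and W. Ren, ``Distributed continuous-time convex optimization with time-varying cost functions,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 4, pp. 1590--1605, 2017.
\bibitem{Wang2020} B. Wang, S. Sun, and W. Ren, ``Distributed continuous-time algorithms for optimal resource allocation with time-varying quadratic cost functions,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 7, no. 4, pp. 1974--1984, 2020.
\bibitem{Shi} X. Shi, G. Wen, and X. Yu, ``Finite-time convergent algorithms for time-varying distributed optimization,'' \emph{IEEE Control Syst. Lett.}, 2023; arXiv:2210.03947.
\bibitem{Lu2012} J. Lu and C. Y. Tang, ``Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 9, pp. 2348--2354, 2012.
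\bibitem{Zhang2024} R. Zhang, G. Guo, and Z.-D. Zhou, ``Corrigendum to `Balance of communication and convergence: Predefined-time distributed optimization based on zero-gradient-sum','' arXiv:2412.16163, 2024.
\bibitem{Zhou2025} Z.-D. Zhou, G. Guo, and R. Zhang, ``A fixed-time convergent distributed algorithm for time-varying optimal resource allocation problem,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, 2025.
\bibitem{Villeros2024} P. De Villeros, R. Aldana-L\'opez, J. D. S\'anchez-Torres, M. Defoort, and A. G. Loukianov, ``Robust fixed-time distributed optimization with predefined convergence-time bound,'' \emph{J. Franklin Inst.}, vol. 361, art. 106988, 2024.
\bibitem{Gong2024} P. Gong and Q.-L. Han, ``Distributed fixed-time optimization for second-order nonlinear multiagent systems: State and output feedback designs,'' \emph{IEEE Trans. Autom. Control}, vol. 69, pp. 3198--3205, 2024.
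\bibitem{Jiang2024} L. Jiang, Z.-G. Wu, and L. Wang, ``Distributed adaptive time-varying optimization with global asymptotic convergence,'' arXiv:2407.20897, 2024.
\bibitem{Sun2020} S. Sun and W. Ren, ``Distributed continuous-time optimization with time-varying objective functions and inequality constraints,'' arXiv:2009.02378, 2020.
\bibitem{BenAmeur} W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, ``Robust consensus in distributed networks using total variation,'' arXiv:1309.7264, 2013.
\bibitem{ZhangYou} J. Zhang, K. You, and T. Ba\c{s}ar, ``Distributed discrete-time optimization in multi-agent networks using only sign of relative state,'' arXiv:1709.08360, 2017.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Springer, 2009.
\bibitem{Cortes2006} J. Cort\'es, ``Finite-time convergent gradient flows with applications to network consensus,'' \emph{Automatica}, vol. 42, no. 11, pp. 1993--2000, 2006.
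\bibitem{Kia2015} S. S. Kia, J. Cort\'es, and S. Mart\'inez, ``Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication,'' \emph{Automatica}, vol. 55, pp. 254--264, 2015.
\bibitem{Tan2024} X. Tan, C. Liu, K. H. Johansson, and D. V. Dimarogonas, ``A continuous-time violation-free multi-agent optimization algorithm and its applications to safe distributed control,'' arXiv:2404.07571, 2024.
\bibitem{Robinson1992} S. M. Robinson, ``Normal maps induced by linear transformations,'' \emph{Math. Oper. Res.}, vol. 17, no. 3, pp. 691--714, 1992.
\end{thebibliography}

\end{document}
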